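\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OX}{\overline{X}}
\newcommand{\OZ}{\overline{Z}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\smallskip$\bullet$ \textit{#1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Size of chaos for CBO and PSO]{On the size of chaos for consensus-based and particle swarm optimization}
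\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Qiu proved that consensus-based optimization (CBO) and particle swarm optimization (PSO) with componentwise noise converge weakly to their mean-field limits. We ask how far this can be improved to convergence of $k$ out of $N$ particles in total variation at a fixed time, keeping their locally Lipschitz costs of quadratic growth and i.i.d.\ initial data with four moments. Consider PSO started at rest, with an even cost and an even position law whose marginal densities are bounded, and bounded below near zero (for example a centered Gaussian). We prove that the distance tends to $0$ if $k\ll\sqrt N$ and to $1$ if $k\gg\sqrt N$, and that it is at least $c/\sqrt N$ for one particle. Thus the rate $k/N$ known for nondegenerate diffusions fails. For CBO with an even cost, every threshold $N^s$ with $s\in(0,1)\setminus\{\frac12\}$ occurs for some compactly supported initial density, and one particle may converge arbitrarily slowly. The convergence statements follow from a general upper bound that needs no initial density.
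\end{abstract}
\maketitle
{\small {\bf Keywords:} Consensus-based optimization, particle swarm optimization, size of chaos, total variation, lower bounds.}

\section{Introduction}
Swarm methods search for a global minimizer of a cost function $\TE:\RR^d\to\RR$ without using its derivatives. Their particles are attracted to the weighted average
\[
X_\alpha(\rho^N_t)=\frac{\int x\,\omega(x)\rho^N_t(dx)}{\int \omega(x)\rho^N_t(dx)},\qquad \omega=e^{-\alpha\TE},\qquad \rho_t^N=\frac1N\sum_{i=1}^N\delta_{X^i_t},
\]
called the consensus point, and explore with a noise that vanishes there. Consensus-based optimization (CBO) \cite{PTTM,CCTT}, with the componentwise noise of \cite{CJLZ}, is the system
\begin{equation}\label{CBO}
dX^i_t=-\lambda(X^i_t-X_\alpha(\rho^N_t))dt+\sigma\diag(X^i_t-X_\alpha(\rho^N_t))dB^i_t .
\end{equation}
Particle swarm optimization (PSO), in the form of \cite{GP}, is the system
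\begin{equation}\label{PSO}
dX^i_t=V^i_tdt,\qquad m\,dV^i_t=-\gamma V^i_tdt+\lambda(X_\alpha(\rho^N_t)-X^i_t)dt+\sigma\diag(X_\alpha(\rho^N_t)-X^i_t)dB^i_t .
\end{equation}
Here $\alpha,\lambda,\sigma,m>0$, $\gamma=1-m\ge0$, and the $B^i$ are independent Brownian motions in $\RR^d$. We write $Z^i=X^i$ for CBO and $Z^i=(X^i,V^i)$ for PSO. The McKean process $\OZ$ solves the same equation with $X_\alpha(\rho^N_t)$ replaced by $b_t:=X_\alpha(\rho_t)$, where $\rho_t$ is the law of its position $\OX_t$. The law of $\OZ_t$ is denoted by $f_t$.

Huang and Qiu \cite{HQ} proved by compactness that the empirical measures of both systems converge weakly to $f_t$. Equivalently, any fixed number of particles become independent in the weak topology. For CBO, coupling arguments later gave the rate $N^{-1/2}$, on an event of large probability in \cite{FKR}, in Wasserstein distances in \cite{GHV}, and uniformly in time for bounded costs and small noise in \cite{GHKV}. Weak error estimates for a confined variant are in \cite{BEZ}. A second order model is treated uniformly in time in \cite{HHK}, where the sharpness of the rate is examined for a constant cost and particles at rest.

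A stronger question is how many particles can be observed before some statistical test tells them apart from independent samples of the limit. For a fixed $T>0$, this is measured by
\[
\Delta_{k,N}:=\TV\big(\mc L(Z^1_T,\dots,Z^k_T),f_T^{\otimes k}\big),\qquad \TV(\mu,\nu):=\sup_E|\mu(E)-\nu(E)| .
\]
We say that \emph{the size of chaos is $k_N^*$} if $\Delta_{k,N}\to0$ whenever $k/k^*_N\to0$, and $\Delta_{k,N}\to1$ whenever $k/k_N^*\to\infty$. In regular mean-field models any $k=o(N)$ particles are asymptotically independent \cite{BZ}. Lacker \cite{Lacker} obtained the optimal bound $Ck/N$ for constant nondegenerate noise and bounded or Lipschitz interactions. Grass, Guillin and Poquet \cite{GGP} extended it to uniformly elliptic noise on the torus that depends weakly on the empirical measure. As noted in \cite{GHKV}, these methods do not apply directly to CBO, and we know of no earlier upper bound on $\Delta_{k,N}$, or determination of the size of chaos, for \eqref{CBO} or \eqref{PSO}.

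We show that the expected answer is false for these systems, and we find the correct thresholds. Under Assumptions \ref{asum} and \ref{asum0} below, the results are as follows.
\begin{enumerate}
\item[(a)] Let PSO start at rest, which is a common choice \cite{Eng}. Let $\TE$ and $\rho_0$ be even, and let the one-dimensional marginals of $\rho_0$ have densities that are bounded, and bounded below near $0$. Then the size of chaos is $\sqrt N$, and for large $N$
\[
c\min\Big\{1,\frac k{\sqrt N}\Big\}\le\Delta_{k,N}\le C\frac k{\sqrt N}\log\Big(2+\frac{\sqrt N}k\Big)
\]
(Theorem \ref{thmPSO}). This covers the quadratic and Rastrigin costs with centered Gaussian or uniform positions.
\item[(b)] For CBO with an even cost, every size $N^s$, $s\in(0,1)\setminus\{\frac12\}$, is attained by a compactly supported initial density. For other such densities, $\Delta_{1,N}$ tends to zero more slowly than any prescribed sequence (Theorem \ref{thmCBO}).
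\item[(c)] For both systems, Theorem \ref{thmupper} bounds $\Delta_{k,N}$ from above without any symmetry or initial density. It gives $\Delta_{k,N}\le C\sqrt{k/N}$ unless some coordinate of $b$ moves like a particle that feels neither attraction nor noise. It also leads to a necessary and sufficient condition for $\Delta_{k,N}\to0$ with $k$ fixed (Theorem \ref{thmsize}).
\end{enumerate}
The thresholds in (a) and (b) are exact. We do not claim that the logarithm in (a), or the rate $\sqrt{k/N}$ in (c), is optimal.

The mechanism behind (a) is simple. Symmetry forces $b\equiv0$, so the McKean dynamics is linear and homogeneous. In each phase plane $(x_j,v_j)$, the disc of radius $r$ about the origin therefore keeps a mass of order $r$. In the particle system the consensus point fluctuates by $N^{-1/2}$, and this smooths the singularity on that scale. Among $k\gg\sqrt N$ particles, many are close enough to the origin to reveal the difference. For the isotropic mean-field CBO equation, Sun \cite{Sun} showed that a moving consensus point regularizes the solution while a stationary one can preserve singularities. Here the particle system and its limit fall on opposite sides of such a dichotomy.

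For the upper bound, Girsanov's theorem is not available, because the two dynamics have different diffusion coefficients. Moreover, the cost is only locally Lipschitz, so the particles have only one Malliavin derivative at our disposal. We convert the synchronous coupling into a total variation bound by a dimension-free perturbation inequality, Theorem \ref{thmapp}, which needs just this one derivative of the perturbation.

We keep the hypotheses of \cite{HQ}, and exclude coordinates in which all particles start at the same position.
\begin{assum}\label{asum}
We have $\underline\TE:=\inf\TE>-\infty$, and there are $L,C_u,C_l,M>0$ such that
\begin{itemize}
\item[(1)] $|\TE(x)-\TE(y)|\le L(|x|+|y|)|x-y|$ for all $x,y$;
\item[(2)] $\TE(x)-\underline\TE\le C_u(1+|x|^2)$ for all $x$;
\item[(3)] $\TE(x)-\underline\TE\ge C_l|x|^2$ for $|x|\ge M$.
\end{itemize}
\end{assum}
\begin{assum}\label{asum0}
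The $Z^i_0$ are i.i.d.\ and independent of the Brownian motions. Their law $f_0$ has a finite fourth moment, and no coordinate of $X^1_0$ is almost surely constant.
\end{assum}
Both assumptions are in force throughout. Constants $c,C>0$ may depend on $T,d,\TE,f_0$ and the parameters, but not on $k$ or $N$. We set $\eps=N^{-1/2}$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, with $2\le p<\infty$, and those of $L^2(0,T)$ and $L^\infty(0,T)$ are $|\cdot|_2$ and $|\cdot|_\infty$. Tensors carry the Hilbert--Schmidt norm. We write $D$ for the Malliavin derivative, $\Gamma_F$ for the Malliavin matrix of $F$, and $\|u\|_{1,4}=\|u\|_4+\|Du\|_4$; see \cite{Nualart}.

Section 2 studies the fluctuations of the consensus point. Sections 3 and 4 prove the general lower and upper bounds, and Section 5 applies them to CBO and PSO. The perturbation inequality is proved in the Appendix.

\section{Fluctuations of the consensus point}
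We first give the two systems a common form. Let $Z^{ij}\in\RR^q$ be the state of particle $i$ in direction $j$, so that $q=1$ for CBO and $q=2$ for PSO. Let $\pi z$ be the first component of $z\in\RR^q$ and let $\be$ be the last basis vector. Then $Z^{ij}$ solves
\begin{equation}\label{lin}
dZ_t=A_0Z_tdt+\be\,(h_t-\pi Z_t)(\lambda_0dt+\sigma_0dB_t),
\end{equation}
where $B=B^{ij}$ and the forcing $h$ is the $j$-th coordinate of the consensus point. For CBO, $A_0=0$ and $(\lambda_0,\sigma_0)=(\lambda,-\sigma)$. For PSO, $A_0(x,v)=(v,-\gamma v/m)$ and $(\lambda_0,\sigma_0)=(\lambda,\sigma)/m$.

Let $\Xi[h]$ be the solution of \eqref{lin} that starts at $0$; it is linear in $h$. We write $\Xi^{ij}$ when $B=B^{ij}$. Put $A=A_0-\lambda_0\be\pi$ and $S=-\sigma_0\be\pi$, let $dG_t=AG_tdt+SG_tdB_t$ with $G_0=I$, and set $G_{t,s}=G_tG_s^{-1}$. The $\frac13$-H\"older norms of $G$ and $G^{-1}$ on $[0,T]$ have all moments. The \emph{free flight} from $z$ is $\ell_t(z):=\pi e^{tA_0}z$, and the linear map $z\mapsto\ell(z)\in\mc C([0,T])$ is injective. The solution of \eqref{lin} that starts at $z$ is
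\begin{equation}\label{rep}
G_tz+\Xi_t[h]=e^{tA_0}z+\Xi_t[h-\ell(z)] .
\end{equation}
For adapted $h$, possibly with values in a Hilbert space, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{BDG}
\EE\sup_{s\le t}|\Xi_s[h]|^p\le C_p\,\EE\Big(\int_0^t|h_s|^2ds\Big)^{p/2},\qquad t\le T .
\end{equation}
The next lemma says that any nonzero forcing has a smoothing effect.

\begin{lem}\label{lemMall}
Let $h\in\mc C([0,T])$ be deterministic with $|h|_2=1$, and let $F=\Xi_T[h]$. Then
\[
\|D^nF\|_p\le C_p^{n+1}\quad(n\ge0),\qquad \|\Gamma_F^{-1}\|_p\le C_p|h|_\infty^4,
\]
and $F$ has a density bounded by $C|h|_\infty^\beta$. The constants and the exponent $\beta>0$ do not depend on $h$.
\end{lem}
\begin{proof}
Put $Y=h-\pi\Xi[h]$, and note that $|h|_\infty\ge T^{-1/2}$.

\step{Step 1: Derivatives.} For $s_1<\dots<s_n$ we have
\[
D^n_{s_1,\dots,s_n}F=\sigma_0\,G_{T,s_n}SG_{s_n,s_{n-1}}\cdots SG_{s_2,s_1}\be\,Y_{s_1}.
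\]
The factors are independent, so the $L^p$ norm is at most $C_p^n\|Y_{s_1}\|_p\le C_p^n(|h_{s_1}|+C_p)$. Symmetry of the kernel and Minkowski's inequality give the first bound.

\step{Step 2: Negative moments of $|Y|_2$.} We argue as in Norris's lemma \cite{Norris}. Let $I_t=\int_0^tY_sdB_s$. Gronwall's inequality in \eqref{lin} gives $|\Xi[h]|_\infty\le C(|Y|_2+|I|_\infty)$, and hence $1=|h|_2\le C(|Y|_2+|I|_\infty)$. For small $r$, the exponential martingale inequality yields
\[
\PP(|Y|_2\le r)\le\PP\big(|I|_\infty\ge c,\ \la I\ra_T\le r^2\big)\le2e^{-c^2/(2r^2)} .
\]
Thus all moments of $|Y|_2^{-1}$ are bounded uniformly in $h$.

\step{Step 3: The Malliavin matrix.} We have $\Gamma_F=\sigma_0^2G_T\widetilde\Gamma G_T^\top$, where for a unit vector $\vartheta$
\[
\vartheta^\top\widetilde\Gamma\vartheta=\int_0^Tg_s^2Y_s^2ds,\qquad g_s:=\vartheta\cdot G_s^{-1}\be .
\]
For CBO this is at least $|G|_\infty^{-2}|Y|_2^2$, and Step 2 applies.

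For PSO, $S\be=0$, so It\^o's formula shows that $g$ is $\mc C^1$ with $g'_s=-\vartheta\cdot G_s^{-1}A\be$. The vectors $\be,A\be$ form a basis. Hence there is a random variable $U\ge1$ with all moments, not depending on $\vartheta$ or $h$, such that
\[
|g_s|+|g_s'|\ge1/U,\qquad |g'_s-g'_t|\le U|s-t|^{1/3}.
\]
Divide $[0,T]$ into at most $CU^6$ intervals of length at most $(4U^2)^{-3}$, and let $r\le1/(2U)$. On an interval that meets $\{|g|\le r\}$ we have $|g'|\ge1/(4U)$, so the intersection has measure at most $8Ur$. Therefore $\{|g|\le r\}$ has measure at most $C_1U^7r$. Taking $C_1\ge2T$ makes this true for all $r>0$. The choice $r=|Y|_2^2/(2C_1U^7|Y|_\infty^2)$ gives
\[
\int_0^Tg_s^2Y_s^2ds\ge r^2\big(|Y|_2^2-C_1U^7r|Y|_\infty^2\big)=c\,U^{-14}|Y|_2^6\,|Y|_\infty^{-4}.
\]
Since $|Y|_\infty\le|h|_\infty+|\Xi[h]|_\infty$, the second bound follows from Step 2 and \eqref{BDG}.

Finally, the density of a smooth nondegenerate $\RR^q$-valued functional is bounded by a polynomial, depending only on $q$, in finitely many of the norms $\|D^nF\|_p$ and $\|\Gamma_F^{-1}\|_p$ \cite[Section 2.1]{Nualart}. This gives the last assertion.
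\end{proof}

By Assumption \ref{asum}, the function $\psi(x):=(x\omega(x),\omega(x))$ is bounded and Lipschitz. For $\omega_*>0$, let $\mc M(y,y')=y/\max\{y',\omega_*\}$. The McKean equation with $X_\alpha(\rho)$ replaced by $\mc M(\la\psi,\rho\ra)$ has Lipschitz coefficients. By \cite[Lemma 3.3]{CCTT},
\[
|\mc M(\la\psi,\rho\ra)|^2\le|X_\alpha(\rho)|^2\le C(1+\la|x|^2,\rho\ra),
\]
so its solution has fourth moments bounded independently of $\omega_*$. By Jensen's inequality, we can then fix $\omega_*$ so small that $\la\omega,\rho_t\ra\ge2\omega_*$ on $[0,T]$. This constructs the McKean process. It is unique among solutions with continuous $b$, since any two of them solve a common truncated equation. We write $\overline\psi_t=\la\psi,\rho_t\ra$.

Fix $1\le k\le N$. With the same initial data and Brownian motions, define three families $\OZ^i$, $Z^i$, $\widehat Z^i$, $i\le N$, that solve \eqref{lin} with the respective forcings $b_t=\mc M(\overline\psi_t)$, $b^N_t=\mc M(\Psi_t)$ and $\widehat b_t=\mc M(\widehat\Psi_t)$, where
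\[
\Psi_t=\frac1N\sum_{i=1}^N\psi(X^i_t),\qquad
\widehat\Psi_t=\frac kN\overline\psi_t+\frac1N\sum_{i>k}\psi(\widehat X^i_t).
\]
The first two form the usual synchronous coupling \cite{Sznitman}. From now on $Z^i$ denotes this truncated particle system. By (i) below, this changes $\Delta_{k,N}$ by at most $CN^{-2}$. The third family is a cavity system: $\widehat b$ is independent of $(Z_0^i,B^i)_{i\le k}$. We put
\[
\delta=b^N-b,\qquad u^{ij}=Z^{ij}-\OZ^{ij}=\Xi^{ij}[\delta^j],\qquad
\mc K_K=\{\xi\in\mc C([0,T]):|\xi|_\infty\le K,\ |\xi|_2\ge1/K\}.
\]

\begin{lem}\label{lemfluct}
\begin{itemize}
\item[(i)] The truncated and original particle systems agree on $[0,T]$ outside an event of probability at most $CN^{-2}$.
\item[(ii)] $\|Z^i_T-\widehat Z^i_T\|_p\le C_p\sqrt k/N$ for all $i$ and $p$.
\item[(iii)] For each $j$ and $K\ge\max\{1,1/T\}$,
\[
\PP\big((\widehat b^j-b^j)/\eps\notin\mc K_K\big)\le CK^{-1/4}+CK^2\sqrt{k/N}.
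\]
\end{itemize}
\end{lem}
\begin{proof}
\step{Step 1: Proof of (i).} Let $\eta_t=\eps\sum_i(\psi(\OX^i_t)-\overline\psi_t)$. The summands are independent, centered and bounded. Hence $\|\eta_t\|_p\le C_p$ and $\|\eta_t-\eta_s\|_4\le C\|\OX_t-\OX_s\|_4\le C|t-s|^{1/2}$, and Kolmogorov's criterion gives $\EE|\eta|_\infty^4\le C$. Moreover,
\begin{equation}\label{Psi}
|\Psi_t-\overline\psi_t-\eps\eta_t|\le\frac CN\sum_i|u^i_t|,\qquad|\delta_t|\le C|\Psi_t-\overline\psi_t| .
\end{equation}
By \eqref{BDG} and Gronwall's inequality, $\EE|u^i|_\infty^p\le C_p\eps^p$. Consequently $\EE|\Psi-\overline\psi|_\infty^4\le C\eps^4$. The truncation is inactive if $|\Psi-\overline\psi|_\infty<\omega_*$, so (i) follows from Markov's inequality and pathwise uniqueness. The same argument, with the sum in $\eta$ restricted to $i>k$, gives
\begin{equation}\label{supb}
\EE|\widehat b-b|_\infty^4\le C\eps^4 .
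\end{equation}

\step{Step 2: Proof of (ii).} We have
\[
|\Psi_t-\widehat\Psi_t|\le\Big|\frac1N\sum_{i\le k}(\psi(\OX^i_t)-\overline\psi_t)\Big|+\frac CN\sum_{i\le k}|u^i_t|+\frac CN\sum_{i>k}|Z^i_t-\widehat Z^i_t| .
\]
The first two terms have $L^p$ norm at most $C_p\sqrt k/N$. Since $Z^{ij}-\widehat Z^{ij}=\Xi^{ij}[b^{N,j}-\widehat b^j]$, Gronwall's inequality gives (ii), together with
\begin{equation}\label{cav}
\sup_{t\le T}\|b^N_t-\widehat b_t\|_p\le C_p\sqrt k/N .
\end{equation}

\step{Step 3: Proof of (iii).} Let
\[
\zeta:=\nabla\mc M(\overline\psi_0)\eta_0=\frac{\eps}{\la\omega,\rho_0\ra}\sum_i(X^i_0-b_0)\,\omega(X^i_0).
\]
By Assumption \ref{asum0} and the Berry--Esseen theorem, $\PP(|\zeta^j|\le r)\le C(r+\eps)$. The map $\mc M$ is smooth near the range of $\overline\psi$, so
\[
\delta_t=\nabla\mc M(\overline\psi_t)(\Psi_t-\overline\psi_t)+O(|\Psi_t-\overline\psi_t|^2).
\]
Each of $|\overline\psi_t-\overline\psi_0|$, $\|\eta_t-\eta_0\|_2$ and $\|u^i_t\|_2/\eps$ is at most $C\sqrt t$. By \eqref{Psi}, it follows that $\|\delta_t/\eps-\zeta\|_2\le C(\sqrt t+\eps)$.

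Put $W^2=K\int_0^{1/K}|\delta_t/\eps-\zeta|^2dt$, so that $\EE W^2\le C(K^{-1}+\eps^2)$. If $|\delta^j|_2\le2\eps/K$, the triangle inequality in $L^2(0,1/K)$ gives $|\zeta^j|\le2K^{-1/2}+W$. Hence
\[
\PP(|\delta^j|_2\le2\eps/K)\le\PP(|\zeta^j|\le3K^{-1/4})+\PP(W>K^{-1/4})\le CK^{-1/4}+CK^{1/2}\eps .
\]
Finally, \eqref{cav} gives $\PP(|b^N-\widehat b|_2\ge\eps/K)\le CK^2k/N$, and \eqref{supb} gives $\PP(|\widehat b-b|_\infty>K\eps)\le CK^{-4}$. Adding the three bounds proves (iii).
\end{proof}

\section{Lower bound via counting particles near the consensus point}
\begin{definition}\label{deffree}
A direction $j$ is \emph{free} if $b^j=\ell(z_j^*)$ on $[0,T]$ for some $z_j^*\in\RR^q$. In that case, $\nu_j$ denotes the law of $Z_0^{1j}-z_j^*$, and $\phi_j(r):=\nu_j(B(0,r))$, where balls are closed. A free direction is \emph{singular with index $\kappa$} if one of the following holds.
\begin{itemize}
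\item[(A)] $0\le\kappa<q$, and $\nu_j(B(z,sr))\le Cs^\kappa\phi_j(r)$ for all $z\in\RR^q$, $s\ge1$ and $0<r\le1$.
\item[(B)] $q=1<\kappa<2$, and near $0$ the measure $\nu_j$ has a density between $c|y|^{\kappa-1}$ and $C|y|^{\kappa-1}$.
\end{itemize}
\end{definition}
For CBO, a direction is free exactly when $b^j$ is constant. If $\TE$ and $f_0$ are even, every direction is free with $z_j^*=0$, for both systems. Indeed, the solution with zero forcing then has an even law, so it is the McKean process.

In both cases (A) and (B) we have $\phi_j(sr)\le Cs^\kappa\phi_j(r)$ for $s\ge1\ge r$. Taking $s$ of order $1/r$, and summing over dyadic shells, we obtain for $0<r\le1$
\begin{equation}\label{dyadic}
\phi_j(r)\ge cr^\kappa,\qquad\int\min\{1,(r/|y|)^n\}\,\nu_j(dy)\le C_n\phi_j(r)\quad\text{for }n>\kappa .
\end{equation}
We need a small ball estimate that is uniform in the starting point.

\begin{lem}\label{lemball}
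Let $K\ge1$ and $0<\kappa'<q$. For all $\xi\in\mc K_K$, $y\in\RR^q$ and $0<a\le1$,
\[
\PP\big(|G_Ty+\Xi_T[\xi]|\le a\big)\le C_{K,\kappa'}\,a^{\kappa'}\min\{1,|y|^{-2}\}.
\]
\end{lem}
\begin{proof}
Call this probability $P$, and put $h=\xi-\ell(y)$ and $R=|h|_2$. By \eqref{rep}, the random vector equals $e^{TA_0}y+\Xi_T[h]$. If $R>0$, Lemma \ref{lemMall} gives
\begin{equation}\label{ball}
P\le C(a/R)^q(|h|_\infty/R)^\beta .
\end{equation}

Choose $y_K\ge1$ so that $R\ge c|y|$ and $|h|_\infty\le C|y|$ whenever $|y|\ge y_K$. For such $y$ we get $P\le Ca^q$. The event also forces $|y|\le|G_T^{-1}|(1+|\Xi_T[\xi]|)$, so $P\le C_{K,p}|y|^{-p}$ for every $p$. A weighted geometric mean of these two bounds proves the claim.

Now let $|y|\le y_K$. We may assume that $a$ is small in terms of $K$ and $\kappa'$. Put $s=(q-\kappa')/(q+\beta)$. If $R\ge a^s$, the claim follows from \eqref{ball}. If $R<a^s$, then $|\ell(y)|_2\ge1/(2K)$, and hence $|e^{TA_0}y|\ge2c_K\ge2a$ for some $c_K>0$. The event then forces $|\Xi_T[h]|\ge c_K$. By \eqref{BDG}, this has probability at most $C_{K,p}a^{sp}$, and we take $p\ge q/s$.
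\end{proof}

\begin{thm}\label{thmlower}
Consider CBO or PSO under Assumptions \ref{asum} and \ref{asum0}, and let $j$ be a singular direction. Then for all large $N$ and all $1\le k\le N$,
\[
\Delta_{k,N}\ge c\min\{1,k\phi_j(N^{-1/2})\}.
\]
Moreover, $\Delta_{k,N}\to1$ whenever $k\phi_j(N^{-1/2})\to\infty$.
\end{thm}
\begin{proof}
We drop the index $j$ from $\nu_j,\phi_j,z^*_j$. Let $k_0=\lfloor N^{(2+\kappa)/4}\rfloor$. By \eqref{dyadic}, $k_0\phi(\eps)\to\infty$ and $N^{-2}=o(\phi(\eps))$. Since $\Delta_{k,N}$ is nondecreasing in $k$, we may assume that $k\le k_0$. Fix $\varrho\in(0,\frac18]$ and put $\xi^N=(\widehat b^j-b^j)/\eps$. By Lemma \ref{lemfluct}(iii), there is $K$ such that $\PP(\xi^N\notin\mc K_K)\le\varrho$ for all large $N$ and all $k\le k_0$.

\step{Step 1: The test.} For $0<a\le\frac12$, to be chosen independently of $N$ and $k$, let
\[
n=\#\{i\le k:\ |Z^{ij}_T-e^{TA_0}z^*|\le a\eps\}.
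\]
Let $\overline n$ and $\widehat n(a)$ be the same count for $\OZ$ and $\widehat Z$. For deterministic $\xi$, define
\[
P(\xi,a)=\int\PP\big(|G_Ty+\eps\,\Xi_T[\xi]|\le a\eps\big)\,\nu(dy),\qquad\overline P=P(0,a).
\]
The path $e^{tA_0}z^*$ solves \eqref{lin} with forcing $b^j$. By linearity, $\overline n$ is binomial with parameters $k$ and $\overline P$. Given $\xi^N$, the count $\widehat n(a)$ is binomial with parameters $k$ and $P(\xi^N,a)$. By Lemma \ref{lemfluct}(ii), with $p$ large,
\[
\PP\Big(\max_{i\le k}|Z^i_T-\widehat Z^i_T|>a\eps/2\Big)\le C_pa^{-p}k(k/N)^{p/2}\le C_aN^{-2}.
\]
Thus $\widehat n(a/2)\le n\le\widehat n(2a)$ outside an event of probability $C_aN^{-2}$. By Lemma \ref{lemfluct}(i), this also holds for the original system.

\step{Step 2: In case (A) there are too few particles.} Choose $s\ge1$ with $\PP(|G_T|\le s)\ge\frac12$. Then
\[
\overline P\ge\tfrac12\phi(a\eps/s)\ge c\,\phi(a\eps)\ge c\,a^\kappa\phi(\eps).
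\]
Given $B$, the event in $P(\xi,2a)$ confines $y$ to a ball of radius $2a\eps|G_T^{-1}|$. Hence (A) gives
\[
P(\xi,2a)\le C\phi(a\eps)\le C_*\overline P\quad\text{for every }\xi,
\]
with $C_*$ independent of $a$ and $\varrho$. For $\xi\in\mc K_K$ and a fixed $\kappa'\in(\kappa,q)$, Lemma \ref{lemball} and \eqref{dyadic} give the better bound
\[
P(\xi,2a)\le C_Ka^{\kappa'}\phi(\eps)\le C_Ka^{\kappa'-\kappa}\,\overline P .
\]
Fix $a$ so small that the right-hand side is at most $\varrho\overline P$.

If $k\phi(\eps)\to\infty$, then $\PP(\overline n\ge k\overline P/2)\to1$. On the other hand, Markov's inequality given $\xi^N$ yields $\PP(n\ge k\overline P/2)\le3\varrho+o(1)$. Since $\varrho$ is arbitrary, $\Delta_{k,N}\to1$.

For the quantitative bound, take $\varrho=1/(8+8C_*)$. If $k\overline P\le1$, then
\[
\PP(\overline n\ge1)\ge k\overline P/2,\qquad\PP(n\ge1)\le(1+C_*)\varrho\,k\overline P+C_aN^{-2}\le k\overline P/4
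\]
for large $N$. Hence $\Delta_{k,N}\ge k\overline P/4$. For $k\overline P>1$, monotonicity and the case $k=\lfloor1/\overline P\rfloor$ give $\Delta_{k,N}\ge\frac18$.

\step{Step 3: In case (B) there are too many particles.} Here $G_T>0$ and $\phi(\eps)$ is of order $\eps^\kappa$. Also $\overline P=\EE\phi(a\eps/G_T)\le C(a\eps)^\kappa$. For $\xi\in\mc K_K$, the density and the second moment of $\Xi_T[\xi]$ are bounded by $C_K$, by Lemma \ref{lemMall}. Put $W=\Xi_T[\xi]/G_T$. There is thus $s=s(K)\ge1$ such that
\[
\PP\big(1/s\le|W|\le s,\ G_T\le s\big)\ge\tfrac12 .
\]
On this event, every $y\in B(-\eps W,a\eps/(2s))$ satisfies $|G_Ty+\eps\Xi_T[\xi]|\le a\eps/2$ and $\eps/(2s)\le|y|\le2s\eps$. Therefore, for large $N$,
\[
P(\xi,a/2)\ge P_*:=c_K\,a\,\eps^\kappa\quad\text{for all }\xi\in\mc K_K .
\]
Since $\kappa>1$, we can fix $a$ so that $\overline P\le\varrho P_*$.

If $k\phi(\eps)\to\infty$, then $\PP(n\ge kP_*/2)\ge1-\varrho-o(1)$, while $\PP(\overline n\ge kP_*/2)\le2\varrho$. Again $\Delta_{k,N}\to1$. If $\varrho=\frac18$ and $kP_*\le1$, then for large $N$
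\[
\PP(n\ge1)-\PP(\overline n\ge1)\ge\tfrac7{16}kP_*-C_aN^{-2}-\tfrac18kP_*\ge\tfrac14kP_* .
\]
Monotonicity in $k$ completes the proof.
\end{proof}

\section{Upper bound via a perturbation of the noise}
We now estimate the Malliavin derivative of the coupling error, with respect to all the Brownian motions. Let $\EE_0$ be the expectation given the initial data. The variables $g^i_t:=\EE_0\psi(\OX^i_t)-\overline\psi_t$ are bounded and centered, and $g^i$ depends only on $Z^i_0$. For $I\subset\{1,\dots,N\}$, put
\[
\Lambda_I=\eps\Big(\sum_{i\in I}|Z^i_0|^2\Big)^{1/2}+\eps\Big(\int_0^T\Big|\sum_{i\in I}g^i_t\Big|^4dt\Big)^{1/4},\qquad\Lambda=\Lambda_{\{1,\dots,N\}} .
\]
Then $\EE\Lambda_I^2\le C|I|/N$ and $\Lambda\le\Lambda_I+\Lambda_{I^c}$.

\begin{lem}\label{lemD}
Given the initial data, $\|u^{ij}_T\|_{1,4}\le C\eps(1+\Lambda)$ for all $i,j$.
\end{lem}
\begin{proof}
The truncated system has Lipschitz coefficients, so its solution is bounded in $\mathbb D^{1,4}$ on $[0,T]$ \cite[Theorem 2.2.1]{Nualart}. Differentiating \eqref{lin} gives, for $s\le t$,
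\[
D_su^{ij}_t=\Xi^{ij}_t[D_s\delta^j]+\sigma_0G^{ij}_{t,s}\be\,(\delta^j_s-\pi u^{ij}_s),
\]
where the last term appears only in the derivative with respect to $B^{ij}$. The matrix $G^{ij}_{t,s}$ is independent of the past at time $s$. So \eqref{BDG} yields
\begin{equation}\label{Du}
\EE_0\big(|u^{ij}_t|^4+|Du^{ij}_t|^4\big)\le C\int_0^t\EE_0\big(|\delta_s|^4+|D\delta_s|^4\big)ds .
\end{equation}
In the same way, \eqref{rep} gives $\EE_0|D\OX^i_t|^4\le C(1+|Z_0^i|)^4$.

By the chain rule for Lipschitz functions \cite[Proposition 1.2.4]{Nualart}, $D\delta_t=\frac1N\sum_ia^i_tDX^i_t$ with random matrices $|a^i_t|\le C$. The derivatives $D\OX^i_t$ lie in mutually orthogonal subspaces. Hence
\[
|D\delta_t|\le\frac CN\Big(\sum_i|D\OX^i_t|^2\Big)^{1/2}+\frac CN\sum_i|Du^i_t| .
\]
The first term has conditional $L^4$ norm at most $C\eps(1+\Lambda)$. By conditional independence, we also have $\int_0^T\EE_0|\eta_t|^4dt\le C(1+\Lambda)^4$. Insert these bounds and \eqref{Psi} into \eqref{Du}, take the maximum over $i,j$, and apply Gronwall's inequality.
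\end{proof}

\begin{thm}\label{thmupper}
Consider CBO or PSO under Assumptions \ref{asum} and \ref{asum0}. For all $1\le k\le N$,
\[
\Delta_{k,N}\le C\sqrt{\frac kN}+C\,\EE\min\{1,\Sigma\},\qquad
\Sigma^2:=\frac1N\sum_{i=1}^k\ \sum_{j\ \rm free}\frac1{|Z^{ij}_0-z_j^*|^2}\in[0,\infty].
\]
In particular, $\Delta_{k,N}\le C\sqrt{k/N}$ if no direction is free.
\end{thm}
\begin{proof}
Put $h_{ij}=b^j-\ell(Z^{ij}_0)$ and $R_{ij}=|h_{ij}|_2$. The functions $h_{ij}$ lie in a fixed finite-dimensional subspace of $\mc C([0,T])$, so $|h_{ij}|_\infty\le CR_{ij}$. If $j$ is free, then $R_{ij}\ge c|Z^{ij}_0-z^*_j|$. Otherwise $b^j$ is at a positive distance from the space of free flights, and $R_{ij}\ge c$. Therefore
\[
\Sigma':=\eps\Big(\sum_{i\le k}\sum_{j\le d}R_{ij}^{-2}\Big)^{1/2}\le C\sqrt{k/N}+C\Sigma .
\]

Condition on the initial data, and suppose that $\Sigma'<\infty$. With $F_{ij}=\Xi^{ij}_T[h_{ij}/R_{ij}]$, formula \eqref{rep} reads
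\[
\OZ^{ij}_T=e^{TA_0}Z_0^{ij}+R_{ij}F_{ij},\qquad Z^{ij}_T=e^{TA_0}Z_0^{ij}+R_{ij}\big(F_{ij}+u^{ij}_T/R_{ij}\big).
\]
By Lemma \ref{lemMall}, the $F_{ij}$ satisfy the hypotheses of Theorem \ref{thmapp}, with constants that do not depend on the initial data. By that theorem and Lemma \ref{lemD}, the distance between the conditional laws of $(Z^i_T)_{i\le k}$ and $(\OZ^i_T)_{i\le k}$ is at most
\[
\min\{1,C(1+\Lambda)\Sigma'\}\le\mathbf 1_{\{\Lambda_I>1\}}+C(2+\Lambda_{I^c})\min\{1,\Sigma'\},\qquad I=\{1,\dots,k\}.
\]
This bound is trivially true if $\Sigma'=\infty$. Since $\Lambda_{I^c}$ is independent of $\Sigma'$, taking expectations gives $\Delta_{k,N}\le CN^{-2}+Ck/N+C\EE\min\{1,\Sigma'\}$.
\end{proof}

Gaussian initial data can be perturbed along with the noise, and then free directions do no harm.

\begin{proposition}\label{propG}
If $f_0$ is Gaussian with a diagonal, invertible covariance matrix, then $\Delta_{k,N}\le C\sqrt{k/N}$ for CBO and for PSO.
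\end{proposition}
\begin{proof}
We do not condition. Instead, we adjoin to $B^{ij}$ the $q$ standard normal variables that generate $Z^{ij}_0$, and let $D$ act on them too. Take $F_{ij}=\OZ^{ij}_T=G^{ij}_TZ^{ij}_0+\Xi^{ij}_T[b^j]$. Since $G_Tz=e^{TA_0}z-\Xi_T[\ell(z)]$, Lemma \ref{lemMall} and the Leibniz rule give $\|D^nF_{ij}\|_p\le C_p^{n+1}$. The new variables alone give $\Gamma_{F_{ij}}\ge c\,G^{ij}_T(G^{ij}_T)^\top$.

In the new directions, $Du^{ij}=\Xi^{ij}[D\delta^j]$. The $D\OX^i_t$ are still mutually orthogonal and bounded in $L^4$. So the proof of Lemma \ref{lemD}, with $\EE$ in place of $\EE_0$, gives $\|u^{ij}_T\|_{1,4}\le C\eps$. Now apply Theorem \ref{thmapp}.
\end{proof}

\section{Size of chaos for CBO and for particle swarm optimization}
We first combine the two bounds in general.

\begin{thm}\label{thmsize}
Consider CBO or PSO under Assumptions \ref{asum} and \ref{asum0}.
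\begin{itemize}
\item[(i)] For any fixed $k$, we have $\Delta_{k,N}\to0$ if and only if $\nu_j(\{0\})=0$ for every free direction $j$.
\item[(ii)] Suppose that there is a free direction and that all free directions are singular. Then the size of chaos is
\[
k_N^*=1\big/\max_{j\ \rm free}\phi_j(N^{-1/2}),
\]
and $c\min\{1,k/k^*_N\}\le\Delta_{k,N}\le C\sqrt{k/k_N^*}$ for large $N$. If all the indices are less than $1$, the upper bound improves to $Ck/k_N^*$.
\end{itemize}
\end{thm}
\begin{proof}
(i) If there are no such atoms, then $\Sigma\to0$ almost surely, and Theorem \ref{thmupper} applies. If $\nu_j(\{0\})>0$, then (A) holds with $\kappa=0$, and Theorem \ref{thmlower} gives $\Delta_{k,N}\ge c$ for large $N$.

(ii) The lower bound and the convergence to $1$ are Theorem \ref{thmlower}. For $n=1,2$ we have
\[
\min\{1,\Sigma\}^n\le\sum_{i\le k}\ \sum_{j\ \rm free}\min\big\{1,(\eps/|Z_0^{ij}-z_j^*|)^n\big\}.
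\]
If $n$ exceeds all the indices, \eqref{dyadic} bounds the expectation by $Ck/k^*_N$. It also gives $(k/N)^{n/2}\le k\eps^n\le Ck/k_N^*$. Theorem \ref{thmupper} then yields $\Delta_{k,N}\le C(k/k_N^*)^{1/n}$.
\end{proof}

\begin{thm}\label{thmCBO}
Consider CBO with an even cost that satisfies Assumption \ref{asum}, for example $\TE(x)=|x|^2$.
\begin{itemize}
\item[(i)] Let $\kappa\in(0,2)\setminus\{1\}$, and let $f_0$ have the density $\prod_j\frac\kappa2|x_j|^{\kappa-1}$ on $[-1,1]^d$. Then the size of chaos is $N^{\kappa/2}$. If $\kappa<1$, then $\Delta_{k,N}$ is of exact order $\min\{1,kN^{-\kappa/2}\}$ for large $N$.
\item[(ii)] For every sequence $a_N\to0$, there is an initial density on $[-1,1]^d$ such that $\Delta_{1,N}\to0$, but $\Delta_{1,N}\ge a_N$ for all large $N$.
\end{itemize}
\end{thm}
\begin{proof}
In (i), every direction is free and $\phi_j(r)=\min\{1,r^\kappa\}$. If $\kappa>1$, condition (B) holds. If $\kappa<1$, the marginal density is even and nonincreasing in $|y|$. Centered intervals then carry the most mass, and (A) holds. Apply Theorem \ref{thmsize}(ii).

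For (ii), choose $N_1<N_2<\cdots$ with $a_N\le4^{-n}$ for $N\ge N_n$, and put $r_n=N_{n+1}^{-1/2}$. Let $f_0=\nu^{\otimes d}$, where $\nu$ is the even law with
\[
\nu([-r,r])=\phi(r):=\sum_{n\ge1}2^{-n}\min\{1,\sqrt{r/r_n}\}.
\]
It has a density that is nonincreasing in $|y|$, and $\phi(sr)\le\sqrt s\,\phi(r)$ for $s\ge1$. So (A) holds with $\kappa=\frac12$. For $N_n\le N<N_{n+1}$ and $n$ large, Theorem \ref{thmlower} gives $\Delta_{1,N}\ge c2^{-n}\ge a_N$. Convergence to zero follows from Theorem \ref{thmsize}(i).
\end{proof}

The exclusion of $\kappa=1$ for CBO in Definition \ref{deffree} is necessary. A standard Gaussian has $\phi_j(r)$ of order $r$, yet any $o(N)$ particles are asymptotically independent by Proposition \ref{propG}. For PSO at rest, the same positions form a singular measure in the phase plane, and the conclusion changes.

\begin{thm}\label{thmPSO}
Let Assumptions \ref{asum} and \ref{asum0} hold, and let the one-dimensional marginals of $\rho_0$ have bounded densities.
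\begin{itemize}
\item[(i)] For CBO and for PSO, and all $1\le k\le N$,
\[
\Delta_{k,N}\le C\frac k{\sqrt N}\log\Big(2+\frac{\sqrt N}k\Big).
\]
\item[(ii)] Consider PSO with $f_0=\rho_0\otimes\delta_0$. Suppose in addition that $\TE$ and $\rho_0$ are even, and that one of the marginal densities is bounded below by a positive constant near $0$. Then $\Delta_{k,N}\ge c\min\{1,k/\sqrt N\}$ for large $N$, and the size of chaos is $\sqrt N$.
\end{itemize}
\end{thm}
\begin{proof}
(i) In every free direction, $\phi_j(r)\le Cr$ for all $r>0$. Hence, for $s>0$,
\[
\PP(\Sigma>s)\le k\sum_{j\ \rm free}\int\min\Big\{1,\frac{\eps^2}{s^2|y|^2}\Big\}\nu_j(dy)\le\frac{Ck\eps}s .
\]
It follows that $\EE\min\{1,\Sigma\}\le\int_0^1\min\{1,Ck\eps/s\}ds\le Ck\eps\log(2+1/(k\eps))$. Since $\sqrt{k/N}\le k\eps$, Theorem \ref{thmupper} gives the claim.

(ii) All directions are free with $z_j^*=0$. In the direction where the density is bounded below, $\phi_j(r)\ge cr$ for $r\le1$, while $\nu_j(B(z,r))\le Cr$ for all $z$ and $r$. Thus (A) holds with $\kappa=1<q=2$. Theorem \ref{thmlower} and part (i) finish the proof.
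\end{proof}

Bounded marginal densities therefore always guarantee chaos for $k=o(\sqrt N)$. This range cannot be enlarged for PSO, by part (ii). For CBO its exponent cannot be raised, by Theorem \ref{thmCBO}(i) with $\kappa\downarrow1$.

\appendix
\section{A perturbation inequality in total variation}
Total variation bounds for Wiener functionals are usually proved by integration by parts, which uses higher derivatives of both functionals; see \cite{BC}. We instead absorb the perturbation into a shift of the Gaussian variable. The first lemma combines the classical Jacobian formula for such shifts \cite{UZ} with the Lusin--Lipschitz argument of Ambrosio, Bru\`e and Trevisan \cite{ABT}. For random vectors, $\TV$ denotes the distance between their laws. It is lower semicontinuous under convergence in law.

\begin{lem}\label{lemshift}
Let $\zeta$ be a standard Gaussian vector in $\RR^n$, and let $w:\RR^n\to\RR^n$ be locally Lipschitz. Put $s^2=\EE(|w(\zeta)|^2+|\nabla w(\zeta)|^2)$. Then $\TV(\zeta+w(\zeta),\zeta)\le Cs$, where $C$ is an absolute constant.
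\end{lem}
\begin{proof}
By density and lower semicontinuity, we may assume that $w\in\mc C_c^\infty$. We may also assume that $s\le1$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, and put
\[
g_1=\Big(\int_0^\infty|\partial_tP_tw|^2dt\Big)^{1/2},\qquad g_2=\sup_{t>0}P_t|\nabla w|,\qquad g=g_1+2g_2 .
\]
The Hermite expansion gives $\EE g_1^2=\frac12\EE|\nabla w|^2$. Stein's maximal inequality for symmetric Markov semigroups \cite[Theorem 2.2]{ABT} gives $\EE g_2^2\le C\EE|\nabla w|^2$ with an absolute constant.

We have $|w-P_tw|\le\sqrt t\,g_1$ and $|\nabla P_tw|\le P_t|\nabla w|$. By Mehler's formula and H\"older's inequality, $P_t|\nabla w|\le e^{|x-y|^2/(8t)}\max\{g_2(x),g_2(y)\}$ on the segment $[x,y]$ \cite[Lemma 3.4]{ABT}. Taking $t=|x-y|^2$, we obtain
\[
|w(x)-w(y)|\le|x-y|\,(g(x)+g(y)).
\]
Hence $x\mapsto x+w(x)$ is injective on $\mc A=\{g\le\frac14\}$. Also $|\nabla w|\le\frac18$ on $\mc A$, and $\PP(\zeta\notin\mc A)\le Cs^2$.

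Let $J(x)=\det(I+\nabla w)\exp(-x\cdot w-|w|^2/2)$. For a Borel set $E$, a change of variables on $\mc A$ gives $\PP(\zeta\in E)\ge\EE[\mathbf 1_{\mc A}\mathbf 1_E(\zeta+w)J]$. Therefore
\[
\PP(\zeta+w\in E)-\PP(\zeta\in E)\le Cs^2+\EE[\mathbf 1_{\mc A}(1-J)_+].
\]
On $\mc A$ we have
\[
(1-J)_+\le|\log J|\le|x\cdot w-\operatorname{div}w|+|w|^2+|\nabla w|^2.
\]
Gaussian integration by parts gives $\EE|\zeta\cdot w-\operatorname{div}w|^2=\EE|w|^2+\EE\operatorname{tr}[(\nabla w)^2]\le s^2$, and the lemma follows.
\end{proof}

\begin{thm}\label{thmapp}
Consider an isonormal Gaussian process on a separable Hilbert space $H_1\oplus\dots\oplus H_n\oplus H'$. For each $l\le n$, let $F_l$ be an $\RR^q$-valued functional of the block $H_l$ such that
\[
\|D^rF_l\|_p\le K_p^{r+1},\qquad\|\Gamma_{F_l}^{-1}\|_p\le K_p\qquad\text{for all }r\ge0,\ p\ge2 .
\]
Let $u_l\in\mathbb D^{1,4}$ be $\RR^q$-valued functionals of the whole process. Then
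\[
\TV\big((F_l+u_l)_{l\le n},(F_l)_{l\le n}\big)\le C\Big(\sum_{l=1}^n\|u_l\|_{1,4}^2\Big)^{1/2},
\]
where $C$ depends only on $q$ and $(K_p)$.
\end{thm}
\begin{proof}
\step{Step 1: Reduction to finite dimension.} Fix an orthonormal basis of each block. Replace $F_l$ by its conditional expectation given the first $n'$ coordinates of $H_l$, and add $\tau\zeta_l'$, where $0<\tau\le1$ and $\zeta'_l$ consists of $q$ new standard normal coordinates of this block. The derivative bounds persist, with larger constants independent of $n'$ and $\tau$. The new Malliavin matrix is at least $\tau^2I$, and it tends to $\Gamma_{F_l}+\tau^2I$ in probability as $n'\to\infty$. So its inverse has $L^{40}$ norm at most $2K_{40}$ for large $n'$. This is the only negative moment used below.

Approximate also the $u_l$ in $\mathbb D^{1,4}$ by smooth functions of finitely many coordinates. By lower semicontinuity, letting $n'\to\infty$ and then $\tau\to0$, it suffices to treat functions of a finite-dimensional Gaussian vector $\zeta$, with $\Gamma_{F_l}$ invertible everywhere. By Sobolev embedding, $F_l$ is smooth and $|\nabla^rF_l|$ grows at most exponentially in $r$ on each ball. Hence $F_l$ is the sum of its Taylor series at every point.

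\step{Step 2: Absorbing $u_l$ in the block $H_l$.} We drop the index $l$, write $x$ for the variable of this block, and put $\Gamma=\nabla F\nabla F^\top$. Let
\[
Q(x)=2+|\Gamma^{-1}(x)|+|\nabla F(x)|+\sum_{r\ge0}\frac{|\nabla^{r+2}F(x)|}{r!}.
\]
Then $|\nabla^2F|\le Q(x)$ on $B(x,1)$. The function $Q$ is locally Lipschitz, with $|\nabla Q|\le CQ^4+\sum_r|\nabla^{r+3}F|/r!$. The hypotheses therefore give
\begin{equation}\label{Q}
\|Q^5(1+|\nabla Q|)\|_4\le C .
\end{equation}
Let $\chi(t)=\min\{1,(2-t)_+\}$ and $v=u\,\chi(16Q^5|u|)$. Then
\begin{equation}\label{v}
|v|\le\min\{|u|,Q^{-5}/8\},\qquad|\nabla v|\le C(|\nabla u|+|u||\nabla Q|),\qquad\PP(v\ne u)\le C\EE[Q^{10}|u|^2]\le C\|u\|_4^2 .
\end{equation}

For $\theta\in\RR^q$, put $\Phi(\theta)=F(x+\nabla F(x)^\top\theta)-F(x)$. On the ball $|\theta|\le Q^{-4}/2$ we have $|\Phi'(\theta)-\Gamma|\le Q^3|\theta|\le1/(2Q)$. So $\theta\mapsto\theta+\Gamma^{-1}(v-\Phi(\theta))$ is a $\frac12$-contraction of this ball. Its fixed point satisfies $\Phi(\theta)=v$, $|\theta|\le2Q|v|$ and $|\Phi'(\theta)^{-1}|\le2Q$. It lies in the interior of the ball, so by the implicit function theorem it is a locally Lipschitz function of all the variables. With $w=\nabla F(x)^\top\theta$, we have
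\[
F(x+w)=F(x)+v,\qquad|w|\le2Q^2|v|\le1 .
\]
Differentiating this identity gives
\[
\Phi'(\theta)\nabla\theta=\nabla v-\big(\nabla F(x+w)-\nabla F(x)\big)-\nabla F(x+w)\big(\theta\cdot\nabla^2F(x)\big).
\]
Hence $|\nabla\theta|\le2Q(|\nabla v|+6Q^3|v|)$, and $|\nabla w|\le Q|\theta|+Q|\nabla\theta|\le CQ^5(|v|+|\nabla v|)$. By \eqref{Q}, \eqref{v} and H\"older's inequality,
\[
\EE(|w|^2+|\nabla w|^2)\le C\|u\|_{1,4}^2 .
\]

\step{Step 3: Conclusion.} Restore the index, and put $w=(w_1,\dots,w_n,0)$ and $s^2=\sum_l\|u_l\|_{1,4}^2$. Since $F_l$ depends only on its own block, $F_l(\zeta+w(\zeta))=F_l(\zeta)+v_l(\zeta)$ for every $l$. By \eqref{v} and Lemma \ref{lemshift}, the distance to be estimated is at most
\[
\sum_l\PP(v_l\ne u_l)+\TV(\zeta+w(\zeta),\zeta)\le C(s^2+s).
\]
It is also at most $1$, which completes the proof.
\end{proof}

\end{document}
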